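# OPTIMAL RATES OF CONSISTENCY FOR NONPARAMETRIC CHANGE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well two independent samples of size $n$ can locate, within a class $\mathcal A$, the set on which two distributions differ most. The class is assumed only to be separable and to contain two sets other than the empty set and the whole field. Under the relative $\mathcal A$-distance, we determine the minimax cost up to universal constants, for every such class and every $n$, and show that the empirical maximizer attains it. For a fixed class the order is $n^{-1/2}$, $(\log\log n/n)^{1/2}$, $(\log n/n)^{1/2}$ or $1$. We also correct a theorem of He, Tong and Swami on exact recovery. In a class of finite VC-dimension, a unique optimal set is the sole empirical maximizer with probability tending to one if and only if it leads all other sets by a positive gap.

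*Index Terms* - Nonparametric change estimation, Relative $\mathcal A$-distance, Minimax rates, Exact recovery.

## 1. INTRODUCTION

Consider a sensor field in which alarmed sensors report their positions to a fusion center. The center holds two batches of reports and must name one region, from a prescribed class $\mathcal A$, where the distribution of alarms has changed most. In pollution control, for example, this is the region to which an inspection team is sent. A small change matters more where alarms are normally rare, and the relative $\mathcal A$-distance of Kifer, Ben-David and Gehrke [1] is normalized to reflect this.

He, Tong and Swami [2] proposed to report the region with the largest empirical change. Their main theorem asserts that this region equals the optimal one with probability tending to one, provided that the optimum is unique and $\mathcal A$ has finite VC-dimension. These hypotheses are not sufficient: Proposition 1 below gives a class of stripes on which no estimator has this property.

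We therefore ask two questions. How fast does the change captured by the estimate approach the largest change, and can another estimator do better? When is the optimal region recovered exactly? We answer the first in the minimax sense for the relative distance, class by class. We answer the second for empirical maximization over VC classes.

### 1.1. Related Work

Bounds for the relative distance usually rest on the inequality of Anthony and Shawe-Taylor [3], whose constants were recently improved by Portier [4]. It yields a cost of order $\sqrt{\log\Pi_{\mathcal A}(2n)/n}$, where $\Pi_{\mathcal A}$ is the shatter coefficient. This is the order in [2, Proposition 2]. For the unnormalized distance and VC-dimension $v$, the bound $O(\sqrt{v/n})$ is classical [5], and we claim no new rate there.

Alexander [6] and Giné and Koltchinskii [7] sharpen normalized deviation bounds by treating sets of comparable probability together. Their bounds involve $v$ times the logarithm of a capacity function, and an iterated logarithm. Hanneke and Yang [8] identify the worst-case capacity with the star number.

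Two papers are closest to ours. Zhivotovskiy and Hanneke [9] study classification with bounded noise. They show that the VC-dimension and the star number do not determine the rate, and they give bounds by local entropy, with a minimax lower bound under a regularity condition. Kontorovich and Larsen [10] study relative deviations for halfspaces. They show that a logarithmic factor is necessary in general, while homogeneous halfspaces in the plane pay $\log\log n$. Their lower bounds concern the empirical measure on particular classes. Ours concern all change estimators and need no regularity condition.

For scan statistics over geometric families, optimal detection thresholds are studied in [11, 12]. We borrow from that literature the comparison of two sets by the angle between their indicators. We also count traces with few points, as in the shallow packing lemmas of computational geometry [13].

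### 1.2. Summary of Results and Organization

We define a combinatorial quantity $\Gamma_n$ and prove, under the two conditions on $\mathcal A$ in Section 2, that the minimax cost for the relative distance is of order $\sqrt{\Gamma_n/n}$. The constants do not depend on the class or its dimension, and the dependence on the confidence level is also optimal. The main new step is in the lower bound. It turns any large family of small traces into a hard estimation problem by giving the points unequal weights.

Section 2 gives the model, and Section 3 defines the cost and $\Gamma_n$. Section 4 states the two theorems, one on rates and one on exact recovery. Section 5 proves them, and Section 6 comments on the choice of $\mathcal A$.

## 2. PROBLEM STATEMENT

Let $(X,\mathcal F)$ be a measurable space with measurable singletons, such as a planar field. For $i=1,2$, the collection $S_i$ consists of $n$ i.i.d. points from an unknown distribution $P_i$, and the two collections are independent. We write $S_i(A)$ for the fraction of these points, counted with multiplicity, that lie in $A$.

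Throughout, the class $\mathcal A\subseteq\mathcal F$ satisfies two conditions.

1. It is *separable*: it has a countable subclass such that every member of $\mathcal A$ is the pointwise limit of a sequence from that subclass.
2. It contains two distinct sets other than $\emptyset$ and $X$.

The first condition serves only for measurability. If the second fails, a constant answer is always optimal.

An *estimator* is a possibly randomized rule $\hat D(S_1,S_2)\in\mathcal A$ for which the events $\{x\in\hat D\}$ are measurable. Upper bounds on any nonmeasurable quantity are read in outer probability or outer expectation. Logarithms are natural unless marked. The letters $c,C$ denote positive universal constants that may change from line to line.

## 3. ESTIMATION FORMULATION

Following [1, 2], we compare two probabilities by

$$f_d(x,y)=|x-y|\qquad\text{or}\qquad f_\phi(x,y)=\frac{|x-y|}{\sqrt{(x+y)/2}},$$

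with $f_\phi(0,0)=0$.

**Definition 1 (Change and cost)** *For $f\in\{f_d,f_\phi\}$, the true and empirical changes on $A$ are*

$$F(A)=f(P_1(A),P_2(A)),\qquad \hat F(A)=f(S_1(A),S_2(A)).$$

*The cost of $D\in\mathcal A$ is $\rho(D)=\sup_{A\in\mathcal A}F(A)-F(D)$. For $f=f_\phi$, the minimax cost is*

$$R_n(\mathcal A)=\inf_{\hat D}\sup_{P_1,P_2}\mathbb E[\rho(\hat D)].$$

The supremum of $F$ is the $\mathcal A$-distance when $f=f_d$, and the relative $\mathcal A$-distance when $f=f_\phi$. In the terms of [2], $\mathbb E[\rho]$ is the average linear cost and $\Pr\{\rho\ge\Delta\}$ is the average uniform cost.

The *trace* of $A$ on $Y$ is $A\cap Y$. Let $v\in\{1,2,\dots,\infty\}$ be the VC-dimension of $\mathcal A$.

**Definition 2 (Complexity)** *For real $k\ge0$ or $k=\infty$, let*

$$N_n(k)=\max_{|Y|\le n}\big|\{A\cap Y:\ A\in\mathcal A,\ |A\cap Y|\le k\}\big|,\qquad H_n=\log N_n(v).$$

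*Let $\ell$ be the supremum of those $m$ for which there are points $x_1,\dots,x_m$ and sets $A_1,\dots,A_m\in\mathcal A$ with $x_i\in A_i$, and $x_i\notin A_j$ whenever $j>i$. Define $s$ in the same way with $j\ne i$ in place of $j>i$. Finally, let*

$$\Gamma_n=H_n+\log\big(1+\min\{\ell,\log n\}\big).\tag{1}$$

The numbers $s$ and $\ell$ are the star number [8] and the eluder dimension [14], both centered at the empty set. They satisfy $v\le s\le\ell$. By using a shattered set, and by counting subsets,

$$\min\{v,n\}\log2\ \le\ H_n\ \le\ \min\{n\log2,\ v\log(n+1)\}.\tag{2}$$

The first term of (1) pays for searching among sets of comparable probability. The second pays for not knowing that probability.

## 4. CHANGE ESTIMATOR AND CONSISTENCY

**Definition 3 (Estimator [2])** *An empirical maximizer $\hat A$ is any member of $\mathcal A$ that maximizes $\hat F$.*

It exists because $\hat F$ takes finitely many values. We first show that [2, Theorem 1] needs a further hypothesis.

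**Proposition 1** *Let $X=[0,1]^2$, and let $\mathcal A$ consist of the stripes $A_a=[0,a]\times[0,1]$, so that $v=1$. For $\theta\in(0,1)$, let $P_1$ be uniform on $A_\theta$ and $P_2$ uniform on its complement. Under either metric, $A_\theta$ is the unique maximizer of $F$. Yet for any sequence of estimators and almost every $\theta$, we have $\Pr\{\hat D=A_\theta\}=0$ for all $n$.*

*Proof:* Both metrics attain their maximum only at $(1,0)$ and $(0,1)$, which gives uniqueness. Draw $\theta$ uniformly, and condition on any randomization of the estimator. Then $(\theta,S_1,S_2)$ has a Lebesgue density. The event $\{\hat D=A_\theta\}$ lies in the graph of a measurable function of $(S_1,S_2)$, so it is null. Apply Fubini's theorem and take a union over $n$. ∎

Our main result gives consistency in cost at the optimal rate. It does not require the optimal set to be unique, or even to exist.

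**Theorem 1** *Let $\mathcal A$ be any class as in Section 2, let $f=f_\phi$, and let $n\ge1$.*

*(a) For all $P_1,P_2$ and $t\ge0$, with probability at least $1-e^{-t}$, every empirical maximizer satisfies*

$$\rho(\hat A)\le C\sqrt{\frac{\Gamma_n+t}{n}}.$$

*(b) For every estimator $\hat D$ and $0\le t\le n$, there are finitely supported $P_1,P_2$ such that*

$$\Pr\Big\{\rho(\hat D)\ge c\sqrt{\frac{\Gamma_n+t}{n}}\Big\}\ge c\,e^{-t}.$$

*In particular,*

$$c\sqrt{\Gamma_n/n}\ \le\ R_n(\mathcal A)\ \le\ \sup_{P_1,P_2}\mathbb E[\rho(\hat A)]\ \le\ C\sqrt{\Gamma_n/n}.\tag{3}$$

**Corollary 1** *For a fixed class as in Section 2, $R_n(\mathcal A)$ has the following order as $n\to\infty$, with constants that may depend on the class.*

| Condition | Order | Example |
|---|---|---|
| $\ell<\infty$ | $1/\sqrt n$ | complements of points in a countable field |
| $\ell=\infty,\ s<\infty$ | $\sqrt{\log\log n/n}$ | concentric disks |
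| $s=\infty,\ v<\infty$ | $\sqrt{\log n/n}$ | all disks; axis-aligned rectangles |
| $v=\infty$ | $1$ | finite unions of disks |

*Proof:* If $v=\infty$, then $H_n=n\log2$. If $s=\infty$ and $v<\infty$, then $\log n\le H_n\le v\log(n+1)$.

Suppose $s<\infty$. Take the traces of size at most $v$ on a finite set, and choose a minimal subfamily with the same union. Each chosen trace has a point in no other chosen trace, so at most $s$ are chosen. The union thus has at most $sv$ points, and $H_n\le sv\log2$. Now use (1) and (3). ∎

The shatter coefficient bound gives $\sqrt{\log n/n}$ for the examples in all of the first three rows. The corollary also shows that the class-free bound $32\sqrt{\pi/n}$ of [2, Proposition 4] fails for disks. Its proof applies an estimate for a fixed set to a set chosen from the data.

Theorem 1 can also improve the dependence on dimension. As in [9, Example 1], let each region consist of an initial segment of each of $v-1$ disjoint line segments, together with at most one point of a separate countably infinite set. For $n\ge v$,

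$$\max\{2^v,n\}\le N_n(v)\le4^v(n+1),$$

so $\Gamma_n$ has order $v+\log n$. The shatter coefficient and the worst-case capacity both lead to $v\log(en/v)$.

We now return to exact recovery.

**Theorem 2** *Let $\mathcal A$ be as in Section 2 with $v<\infty$, and let $f\in\{f_d,f_\phi\}$. Suppose $F$ has a unique maximizer $A^*$, with gap*

$$g=F(A^*)-\sup_{A\ne A^*}F(A).$$

*Let $E_n$ be the event that $A^*$ is the only empirical maximizer.*

*(a) If $t\ge0$ and $g>C\sqrt{(\Gamma_n+t)/n}$, then $\Pr(E_n^c)\le e^{-t}$. In particular, $\Pr(E_n^c)$ decays exponentially in $n$ whenever $g>0$.*

*(b) If $g=0$, then $\limsup_n\Pr(E_n)\le1/2$.*

For closed disks in the plane the gap is always zero, since a disk can be enlarged slightly. Consistency in cost is therefore the appropriate notion for such classes.

## 5. PERFORMANCE ANALYSIS FOR FINITE SAMPLE SIZE

### 5.1. Upper Bound on the Cost

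**Proposition 2** *Let $S$ consist of $n$ i.i.d. points from $P$, and let $t\ge0$. With probability at least $1-e^{-t}$,*

$$\sup_{A\in\mathcal A}\big|\sqrt{S(A)}-\sqrt{P(A)}\big|\le C\sqrt{(\Gamma_n+t)/n}.$$

The proof needs two lemmas. The first shows that traces of size at most $v$ control traces of every size. We write $\mathcal G|_Z$ for the family of traces of $\mathcal G$ on $Z$.

**Lemma 1** *If $n\ge v$ and $k>0$, then $\log N_n(k)\le CH_n+Cv\log(1+k/v)$.*

*Proof:* Let $k\ge12v$, and let $\mathcal G$ be a family of $N_n(k)$ traces of size at most $k$ on a set $Y$ with $|Y|\le n$.

The shifting lemma of Alon and Frankl [15, 16] gives a family $\mathcal G'$ on $Y$, closed under taking subsets, with $|\mathcal G'|=|\mathcal G|$ and $\big|\mathcal G'|_Z\big|\le\big|\mathcal G|_Z\big|$ for all $Z\subseteq Y$. Each member of $\mathcal G'$ is then shattered by $\mathcal G$, so it has at most $v$ points. For a uniformly random subset $Z$ of $Y$,

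$$\mathbb E\big|\mathcal G|_Z\big|\ \ge\ \sum_{T\in\mathcal G'}\Pr\{T\subseteq Z\}\ \ge\ 2^{-v}|\mathcal G|.$$

By Hoeffding's inequality, a member of $\mathcal G$ has more than $3k/4$ points in $Z$ with probability at most $e^{-k/8}\le2^{-v-1}$. Discarding these members gives

$$N_n(k)\le2^{v+1}N_n(3k/4)\qquad(k\ge12v).\tag{4}$$

Next take $k=12v$, and color the points of $Y$ independently and uniformly with 12 colors. With probability at least $12^{-12v}$, a given member of $\mathcal G$ has at most $v$ points of each color. Such a member is determined by its 12 traces on the color classes. Hence

$$N_n(12v)\le12^{12v}N_n(v)^{12}.\tag{5}$$

Iterate (4) until the size is at most $12v$, apply (5), and use $v\log2\le H_n$. ∎

The second lemma is a shallow packing bound. Its proof uses Dudley's random extraction [17].

**Lemma 2** *Let $n\ge v$, $k\ge1$, $0<\delta\le1$ and $x_1,\dots,x_n\in X$. Let $\mathcal G$ be a family of sets of the form $\{i:x_i\in A\}$ with $A\in\mathcal A$. If each has at most $k$ elements and any two differ in more than $\delta k$ elements, then*

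$$\log|\mathcal G|\le CH_n\log(2/\delta).$$

*Proof:* We may assume $L=\log|\mathcal G|\ge\log2$. Keep each index independently with probability $p=\min\{1,(2L+1)/(\delta k)\}$.

The probability that some two members agree on all kept indices is zero if $p=1$. Otherwise it is at most $\frac12e^{2L}e^{-p\delta k}<\frac14$. By Markov's inequality, a given member keeps more than $4pk$ indices with probability at most $\frac14$. So with probability at least $\frac12$, at most half of the members do.

Some outcome therefore leaves at least $|\mathcal G|/2$ distinct traces of size at most $4pk\le14L/\delta$. Merging repeated points keeps them distinct and does not enlarge them. Thus $|\mathcal G|\le2N_n(14L/\delta)$, and Lemma 1 gives

$$L\le CH_n+Cv\log(1/\delta)+Cv\log(1+14L/v).$$

The last term is at most $L/2+C'v$ for a universal $C'$. Rearrange and use $v\log2\le H_n$. ∎

*Proof:* [Proposition 2] If $n<v$, the claim follows from (2), since the supremum is at most one. Let $n\ge v$. We may take $\mathcal A$ countable, because passing to the subclass of Section 2 changes neither the finite traces nor the supremum.

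*One scale.* Let $\mathcal B\subseteq\mathcal A$ be a nonempty class of sets of probability at most $r$, and put $Z=\sup_{A\in\mathcal B}|S(A)-P(A)|$. Given the sample, the indicator vectors of these sets have Euclidean norm at most $\sqrt k$, where $k=n\max_{A\in\mathcal B}S(A)\le n(r+Z)$. By Lemma 2, their packing number at Euclidean distance $\eta\sqrt k$ has logarithm at most $CH_n\log(2/\eta^2)$. Symmetrization and Dudley's entropy integral [5] give

$$\mathbb EZ\le\frac Cn\,\mathbb E\Big[\sqrt k\int_0^1\sqrt{H_n\log(2/\eta^2)}\,d\eta\Big]\le C\sqrt{\frac{H_n(r+\mathbb EZ)}n}.$$

Hence $\mathbb EZ\le C(\sqrt{rH_n/n}+H_n/n)$. Bousquet's inequality [18] states that, with probability at least $1-e^{-u}$,

$$Z\le\mathbb EZ+\sqrt{2u(r+2\mathbb EZ)/n}+u/(3n).$$

On that event,

$$Z\le C\Big(\sqrt{\frac{r(H_n+u)}n}+\frac{H_n+u}n\Big).\tag{6}$$

*The number of scales.* We group the sets by probability, as in [6, 7]. Let $J=\lceil\log_2n\rceil$, and put

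$$\mathcal B_j=\{A:2^{-j-1}<P(A)\le2^{-j}\}\quad(0\le j<J),\qquad\mathcal B_J=\{A:P(A)\le2^{-J}\}.$$

Suppose $j_1<\dots<j_m<J$ have the same parity and $A_i\in\mathcal B_{j_i}$. Then

$$\sum_{i'>i}P(A_{i'})\le2^{-j_i}/3<P(A_i).$$

So $A_i$ has a point outside all later sets, and $m\le\ell$. The number $K$ of nonempty groups is therefore at most $1+\min\{2\ell,J\}$, which gives $H_n+\log K\le C\Gamma_n$.

*All scales.* Apply (6) to each nonempty $\mathcal B_j$, with $r=2^{-j}$ and $u=t+\log K$. Note that $2^{-j}\le2P(A)+1/n$ for $A\in\mathcal B_j$. Writing $\beta=(\Gamma_n+t)/n$, we obtain, with probability at least $1-e^{-t}$,

$$|S(A)-P(A)|\le C\big(\sqrt{P(A)\beta}+\beta\big)\quad\text{for all }A\in\mathcal A.$$

If $P(A)\ge\beta$, use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$. Otherwise use $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. ∎

*Proof:* [Theorem 1(a)] Write $(\sqrt x,\sqrt y)=(r\cos\theta,r\sin\theta)$. Then $f_\phi(x,y)=|\sqrt2\,r\cos2\theta|$, and the gradient of $\sqrt2\,r\cos2\theta$ has norm at most $2\sqrt2$ away from the origin. Thus

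$$|f(x,y)-f(x',y')|\le2\sqrt2\,\big(|\sqrt x-\sqrt{x'}|+|\sqrt y-\sqrt{y'}|\big)$$

for $f=f_\phi$. The same holds for $f_d$, since $|x-x'|\le2|\sqrt x-\sqrt{x'}|$.

Apply Proposition 2 to both samples, with $t+\log2$ in place of $t$. For either metric, with probability at least $1-e^{-t}$,

$$2\sup_{A\in\mathcal A}|\hat F(A)-F(A)|\le C\sqrt{(\Gamma_n+t)/n}.\tag{7}$$

The left side bounds the cost of every empirical maximizer. Integrating over $t$ gives the upper bound in (3). ∎

### 5.2. Lower Bound on the Cost

In this subsection $f=f_\phi$ and $n$ is fixed. Consider sets $A_1,\dots,A_M\in\mathcal A$, with $M\ge2$, and finitely supported pairs $(P_1^j,P_2^j)$, $1\le j\le M$. We call this family *$\gamma$-separated* if $A_j$ has cost zero under pair $j$, and no set has cost below $\gamma$ under two different pairs. We call it *$(\gamma,q)$-hard* if, in addition, every estimator has cost at least $\gamma$ with probability at least $q$ under one of the pairs.

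**Proposition 3** *For $0\le t\le n$, there is a $\big(c\sqrt{(\Gamma_n+t)/n},\ ce^{-t}\big)$-hard family.*

We prepare the proof with three lemmas. The first is a standard change of measure.

**Lemma 3** *Suppose that in a $\gamma$-separated family each $P_i^j$ has density $1+h_i^j$ with respect to a distribution $P_i^0$, where $|h_i^j|\le\frac12$ and $\int(h_i^j)^2dP_i^0\le\kappa/2$. Then the family is $(\gamma,q)$-hard with*

$$q=\max\Big\{1-\sqrt{e^{n\kappa}/M},\ \tfrac14e^{-2n\kappa}\Big\}.\tag{8}$$

*Proof:* Let $Q_j$ be the law of the data and the randomization under pair $j$, for $0\le j\le M$. The events $G_j$ that the estimate has cost below $\gamma$ for pair $j$ are disjoint. So $Q_0(G_j)\le1/M$ for some $j\ge1$.

Let $\Lambda=dQ_j/dQ_0$. By independence, $\mathbb E_0\Lambda^2\le(1+\kappa/2)^{2n}\le e^{n\kappa}$. Since $(1+h)^{-1}\le1-h+2h^2$ for $|h|\le\frac12$, we also have $\mathbb E_0\Lambda^{-1}\le e^{2n\kappa}$. The Cauchy–Schwarz inequality gives

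$$Q_j(G_j)^2\le e^{n\kappa}/M,\qquad\tfrac14\le Q_0(G_j^c)^2\le Q_j(G_j^c)\,e^{2n\kappa}.\qquad∎$$

The second lemma plants a change on one of several sets, which may have very different probabilities.

**Lemma 4** *Let $P$ be finitely supported with $P(\{z\})\ge\frac45$, and let $\epsilon>0$. Suppose that $A_1,\dots,A_M\in\mathcal A$, $M\ge2$, omit $z$ and satisfy*

$$P(A_j)\ge\epsilon^2,\qquad P(A_i\cap A_j)\le\tfrac34\sqrt{P(A_i)P(A_j)}\quad(i\ne j).$$

*Then there is an $(\epsilon/16,q)$-hard family, with $q$ given by (8) for $\kappa=\epsilon^2$. If $n\epsilon^2\le\frac12\log M$, then $q>\frac17$.*

*Proof:* Put $p_j=P(A_j)\le\frac15$ and

$$h_j=\frac\epsilon2\Big(\frac{I_{A_j}}{\sqrt{p_j}}-\frac{\sqrt{p_j}\,I_{\{z\}}}{P(\{z\})}\Big).$$

Then $\int h_j\,dP=0$, $|h_j|\le\frac12$ and $\int h_j^2\,dP\le5\epsilon^2/16$. Let $P_1^j$ and $P_2^j$ have densities $1+h_j$ and $1-h_j$ with respect to $P$.

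A $P$-null set has change zero. For any other set $D$, let $u_D=I_D/\sqrt{P(D)}$, a unit vector in $L^2(P)$. Under pair $j$,

$$F(D)=\epsilon\langle u_D,u_{A_j}\rangle\ \text{ if }z\notin D,\qquad F(D)=\frac{\epsilon\,P(A_j\setminus D)}{\sqrt{p_jP(D)}}\le\frac\epsilon2\ \text{ if }z\in D.$$

The largest change is thus $\epsilon$, and $A_j$ attains it. A cost below $\epsilon/16$ forces $\|u_D-u_{A_j}\|^2<\frac18$. If this held for both $i$ and $j$, we would have $\|u_{A_i}-u_{A_j}\|^2<\frac12$, that is, $\langle u_{A_i},u_{A_j}\rangle>\frac34$, contrary to hypothesis.

The family is therefore $\epsilon/16$-separated, and Lemma 3 applies. The last claim follows from $1-2^{-1/4}>\frac17$. ∎

The traces counted by $N_n(v)$ may overlap almost entirely, so Lemma 4 cannot be applied to them directly. The third lemma separates many of them by weighting the points. We write $w(T)=\sum_{x\in T}w(x)$.

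**Lemma 5** *Let $\mathcal G$ be a family of $N\ge2^{100v}$ subsets of a set $Y$ with $|Y|\le n$, each having at most $v$ points. Then there are weights $w:Y\to[0,\infty)$, a number $W\ge0.48\log_2N$, and members $T_1,\dots,T_M$ of $\mathcal G$ such that*

$$w(Y)\le2n,\qquad w(T_j)=W,\qquad w(T_i\cap T_j)\le\tfrac34W\ \ (i\ne j),\qquad M\ge2^{W/4}.$$

*Moreover, some $z\in Y$ has weight zero and lies in no $T_j$.*

*Proof:* *Step 1: a product structure.* At least $N/(v+1)\ge N2^{-v}$ members have a common size $k$, where $1\le k\le v$. Assign the points of $Y$ independently and uniformly to parts $Y_1,\dots,Y_k$. A given $k$-set meets every part with probability $k!/k^k\ge e^{-v}$. For some partition, the members that do so form a set

$$G\subseteq Y_1\times\dots\times Y_k,\qquad|G|\ge N(2e)^{-v}.$$

*Step 2: a regular tree.* Call a nonempty subset of the product a *tree of type* $b=(b_1,\dots,b_k)$ if, for each $i$, every prefix of length $i-1$ occurring in it has exactly $b_i$ extensions of length $i$ occurring in it. Let $\mathcal T(G)$ be the set of types of trees contained in $G$.

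We claim that $|\mathcal T(G)|=|G|$. The argument is the induction used for order shattering [19]. For $k=1$ the types are $1,\dots,|G|$. For $k>1$, let $G_x$ be the section of $G$ with first coordinate $x$. Then $(b_1,b')\in\mathcal T(G)$ exactly when $b'\in\mathcal T(G_x)$ for at least $b_1$ values of $x$. Hence

$$|\mathcal T(G)|=\sum_{b'}\big|\{x:b'\in\mathcal T(G_x)\}\big|=\sum_x|\mathcal T(G_x)|=|G|.$$

The sum of $\prod_ib_i^{-2}$ over all positive integer vectors is $(\pi^2/6)^k\le2^v$. So $G$ contains a tree whose type satisfies

$$\prod_ib_i^2\ \ge\ 2^{-v}|G|\ \ge\ 16^{-v}N\ \ge\ N^{0.96}.$$

Fix this tree. Put $w_i=1+\lfloor\log_2b_i\rfloor$ and $W=\sum_iw_i$. Then

$$2^{w_i-1}\le b_i<2^{w_i},\qquad w_i\le b_i\le|Y_i|,\qquad W\ge0.48\log_2N\ge48k.$$

*Step 3: the weights.* Split each $Y_i$ into $w_i$ nonempty blocks of size at most $\lceil|Y_i|/w_i\rceil$. By averaging, we can choose one block $U_i$ for each $i$ so that the number of tree members in $U_1\times\dots\times U_k$ is at least

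$$\prod_i\frac{b_i}{w_i}\ \ge\ 2^{W-k}\,2^{-2k-W/4}=2^{3W/4-3k}.$$

Here we used $w_i\le4\cdot2^{w_i/4}$. Retain only these members.

Give weight $w_i$ to each point of $U_i$, and weight zero to all other points. Every retained member has weight $W$, and $w(Y)\le\sum_i(|Y_i|+w_i)\le2n$. Since $W>k$, some $w_i$ is at least two, and an unchosen block supplies $z$.

*Step 4: separation.* Fix a retained member $T$. Suppose a retained $T'$ has $w(T\cap T')>3W/4$, and let $I$ be the set of coordinates where they differ. Then $\sum_{i\in I}w_i<W/4$.

Given $I$, reveal the coordinates of $T'$ in order. There is at most one choice at a coordinate outside $I$, and there are at most $b_i$ choices at $i\in I$. This leaves at most $2^{W/4}$ possibilities for each $I$, and at most $2^{k+W/4}$ in all.

Greedy selection now yields at least $2^{W/2-4k}\ge2^{W/4}$ retained members whose pairwise intersections have weight at most $3W/4$. ∎

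*Proof:* [Proposition 3] The quantity $\Gamma_n+t$ is a sum of three terms. It suffices to construct a hard family for each, and then use the one for the largest term.

*The term $t$.* For $0<\tau\le n$ we construct a $(c\sqrt{\tau/n},\,e^{-\tau}/4)$-hard family. Take distinct $A,B\in\mathcal A\setminus\{\emptyset,X\}$.

Suppose first that they are nested, say $A\subset B$. Put masses $\frac1{20},\frac3{20},\frac45$ on points $x\in A$, $y\in B\setminus A$ and $z\notin B$. Then $P(A\cap B)=\frac12\sqrt{P(A)P(B)}$, and Lemma 4 applies with $\epsilon^2=\tau/(20n)$.

Otherwise choose $x\in A\setminus B$ and $y\in B\setminus A$, and let $\theta=\frac18\sqrt{\tau/n}$. Consider the two pairs supported on $\{x,y\}$ with

$$P_1^\pm(\{x\})=\tfrac34\pm\theta,\qquad P_2^\pm(\{x\})=\tfrac14\pm\theta.$$

The traces $\{x\}$ and $\{y\}$ have changes $\frac12(\frac12\pm\theta)^{-1/2}$ and $\frac12(\frac12\mp\theta)^{-1/2}$, and the other traces have change zero. By the mean value theorem the two positive values differ by at least $\theta$, so the family is $\theta$-separated. Apply Lemma 3 with $\kappa=11\theta^2$, taking the pair at $\theta=0$ as reference.

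The choice $\tau=1$ also covers either of the remaining terms whenever that term is bounded by a universal constant.

*The term $\log(1+\min\{\ell,\log n\})$.* Let $m=\min\{\ell,\lfloor\log_{16}n\rfloor\}$. The term is at most $\log(3m+4)$, so we may assume $m\ge3$. Take $x_i,A_i$, $1\le i\le m$, as in the definition of $\ell$. Put mass $4^{-i}$ on $x_i$ for $2\le i\le m$, and the remaining mass on $z=x_1$.

The sets $A_2,\dots,A_m$ omit $z$ and satisfy $4^{-j}\le P(A_j)\le\frac43\,4^{-j}$. For $2\le i<j$,

$$\frac{P(A_i\cap A_j)}{\sqrt{P(A_i)P(A_j)}}\le\sqrt{\frac{P(A_j)}{P(A_i)}}\le\frac1{\sqrt3}<\frac34.$$

Apply Lemma 4 with $M=m-1$ and $\epsilon^2=\log(m-1)/(2n)$. This is allowed because $\epsilon^2\le n^{-1/2}\le4^{-m}$.

*The term $H_n$.* Suppose first that $N_n(v)\ge2^{100v}$. Apply Lemma 5 to a family of traces attaining $N_n(v)$, and choose $A_j\in\mathcal A$ with trace $T_j$. Put mass $w(x)/(10n)$ on each $x\in Y\setminus\{z\}$. Put the remaining mass, which is at least $\frac45$, on $z$. Then $P(A_j)=W/(10n)$. Lemma 4 applies with $\epsilon^2=W/(20n)$, and

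$$cH_n\le n\epsilon^2\le\tfrac12\log M.$$

Now suppose $N_n(v)<2^{100v}$, which includes the case $v=\infty$. With $m=\min\{v,n\}$ we have $H_n\le100m$, so we may assume $m\ge3$. In a shattered set of size $m$, choose a point $z$ and $k=\lfloor(m-1)/2\rfloor\ge m/4$ disjoint pairs of other points. Give each paired point mass $1/(10n)$, and give $z$ the rest.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{0,1\}^k$. Greedy selection gives $M\ge e^{k/8}>1$ words at pairwise distance greater than $k/4$. Each word picks one point from each pair, and shattering realizes this choice by a member of $\mathcal A$ that omits $z$. Lemma 4 applies with $\epsilon^2=k/(16n)$, and again $cH_n\le n\epsilon^2\le\frac12\log M$. ∎

Proposition 3 contains Theorem 1(b). Taking $t=0$ gives the lower bound in (3).

### 5.3. Exact Recovery

*Proof:* [Theorem 2] The event $E_n$ occurs whenever $2\sup_A|\hat F(A)-F(A)|<g$. Part (a) thus follows from (7) and $\Gamma_n=O(\log n)$.

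For (b), choose $A_k\ne A^*$ with $F(A_k)\to F(A^*)$. A class of finite VC-dimension is totally bounded in $L^1(P_1+P_2)$ [17]. Along a subsequence, therefore, $(P_1+P_2)(A_k\triangle B)\to0$ for some measurable $B$. Continuity and the uniqueness of $A^*$ give $F(B)=F(A^*)>0$. For fixed $n$, the probability that a sample point falls in $A_k\triangle B$ tends to zero. Hence

$$\Pr(E_n)\le\Pr\{\hat F(A^*)>\hat F(B)\}.\tag{9}$$

Let $(x,y)=(P_1(A^*),P_2(A^*))$ and $(x',y')=(P_1(B),P_2(B))$. Both points are off the diagonal, where $f$ is smooth. There $\partial_1f(x,y)$ is nonzero with the sign of $x-y$, and $\partial_2f(x,y)$ is nonzero with the opposite sign. By the delta method, $\sqrt n\,(\hat F(A^*)-\hat F(B))$ converges to a centered normal law with variance

$$\sigma^2=\sum_{i=1}^2\operatorname{Var}_{P_i}\big(\partial_if(x,y)\,I_{A^*}-\partial_if(x',y')\,I_B\big).$$

If $\sigma>0$, the right side of (9) tends to $\frac12$. If $\sigma=0$ and $f=f_d$, local linearity gives $\hat F(A^*)=\hat F(B)$ with probability tending to one.

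It remains to treat $\sigma=0$ and $f=f_\phi$. Under each $P_i$, the two indicators are then almost surely of one of three kinds:

- both constant;
- nonconstant and equal, with $\partial_if(x,y)=\partial_if(x',y')$;
- nonconstant and complementary, with $\partial_if(x,y)=-\partial_if(x',y')$.

If they are constant under both distributions, the two empirical changes tie almost surely. Otherwise, by symmetry, assume that they are nonconstant under $P_1$.

If $x-y$ and $x'-y'$ have the same sign, the indicators are equal under $P_1$. They are also equal under $P_2$, since in the constant case the common sign forces $y=y'$. Again the empirical changes tie.

If the signs are opposite, the same reasoning gives $x'=1-x$ and $y'=1-y$. Now $F(B)=F(A^*)$ forces $x+y=1$, so $(x',y')=(y,x)$. Since

$$|\partial_1f_\phi(x,y)|=\frac{x+3y}{\sqrt2\,(x+y)^{3/2}},$$

the condition on the derivatives gives $x+3y=y+3x$. This contradicts $x\ne y$. ∎

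For $f_\phi$ and $t\le n$, the threshold in Theorem 2(a) is optimal in the following sense. By (7), it guarantees recovery within every subclass of $\mathcal A$, with $\Gamma_n$ computed for $\mathcal A$. Within the subclass $\{A_1,\dots,A_M\}$ of Proposition 3, each of the $M$ pairs has gap at least $c\sqrt{(\Gamma_n+t)/n}$. Under one of them, any given estimator misses the optimal set with probability at least $ce^{-t}$.

## 6. CONCLUSION

For every class satisfying the conditions of Section 2, empirical maximization is minimax optimal under the relative distance, up to universal constants. Its worst-case average cost has order $\sqrt{\Gamma_n/n}$. In a VC class, it singles out a unique optimal set with probability tending to one exactly when that set has a positive gap. We have not optimized the constants. The hard distributions depend on $n$, so a fixed pair may allow faster convergence.

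For the design of $\mathcal A$, the results show what prior knowledge is worth. Searching over all disks costs a factor $\sqrt{\log n}$ beyond the parametric rate. Knowing the center of the event reduces this factor to $\sqrt{\log\log n}$, and in the worst case no estimator can remove it while the radius is unrestricted.
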